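\documentclass[aps,prb,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{{\rm Tr}}

\begin{document}
\title{Noise Imbalance and Universal Tail Indices of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a rescaling symmetry, stochastic gradient descent (SGD) transfers weight between layers until their gradient noises balance. We determine what happens when no balance exists, as in linear autoencoders and other linear networks with a bottleneck. We treat the discrete algorithm at a small constant learning rate, without regularization, from initialization onward. The sharpness climbs past the threshold of mean-square stability. With one hidden layer, the first catapult occurs where the moment of order $4/3$ loses stability, and the first-layer gradients have a power-law tail of index $4/3$. In a deeper version of the model, both numbers become $8/5$. They do not depend on the data, the width, the batch size or the learning rate. For width one and a class of data that keeps the catapults moderate, we prove that the threshold is a ceiling at later times too, that it is reached repeatedly, and that the tail persists. Weak label noise produces every index between $4/3$ and $2$.
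\end{abstract}
\maketitle

\section{Introduction}

Two features of neural network training have no counterpart in thermal equilibrium. The fluctuations are heavy-tailed \cite{simsekli}, and the curvature rises until the algorithm is barely stable \cite{cohen}. A theory of the long-time distribution of stochastic gradient descent (SGD) should predict both the tail and the final curvature. We study these questions for the algorithm itself,
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\frac{\eta}{S}\sum_{x\in\mathcal B_t}\nabla_\theta\ell(\theta_t,x),
\end{equation}
where each minibatch $\mathcal B_t$ consists of $S$ independent samples. The training loss is $L=\E_x[\ell]$, and its minimum is $L_*$.

For linear regression, Eq.~\eqref{eq:sgd} is a Kesten recursion \cite{kesten}. Its tail index varies with the learning rate, the batch size and the data \cite{gsz,hm}, and the tail is light at small $\eta$. Ziyin, Li and Ueda \cite{zlu} found that hidden layers change this. They derived a law of balance for the gradient noise of adjacent layers and used it to solve the diffusion approximation of a network with scalar input and output. At depth $D\geq1$, the stationary density of the learned slope $v$ decays as
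\begin{equation}\label{eq:zlu}
p(v)\sim v^{-5+3/(D+1)},
\end{equation}
whatever the data and the hyperparameters. They related this tail to the edge of stability. They also noted that the balanced point moves to infinity when one layer has no noise.

Later works showed that unequal noise can increase the sharpness \cite{zwlw,xu}. Pashakhanloo and Zavatone-Veth \cite{pz} study the breaking of scale symmetry in undercomplete linear autoencoders, the setting closest to ours. Where such an increase ends is less clear. For gradient descent, the threshold is $2/\eta$ \cite{cohen,damian}. For SGD, the proposed criteria include mean-square and higher-moment stability \cite{wme,my}, almost-sure stability \cite{zlgu,ce}, batch sharpness \cite{ab}, and a noise-induced shift of $2/\eta$ \cite{liao}. Gess and Heydecker \cite{gh} proved, in a univariate model started at a prescribed sharpness, that a catapult \cite{lewkowycz} can have polynomially small probability, governed by a Cram\'er exponent. We use that idea. In their model the sharpness only decreases, so the exponent is set by the initialization.

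In this work, we prove that SGD selects the exponent by itself when the law of balance has no solution. We first follow the resulting growth of the sharpness from order $1$ to order $1/\eta$ (Section~\ref{sec:imbalance}). We then identify the threshold at which it is interrupted and the tail that it produces (Section~\ref{sec:edge}). Both are given by one number,
\begin{equation}\label{eq:alpha}
\alpha=\begin{cases}4/3,&D=1,\\ 8/5,&D\geq2.\end{cases}
\end{equation}
Thus a tail index fixed by the architecture, as in Eq.~\eqref{eq:zlu}, does occur for discrete SGD with multidimensional data, although its values and its cause are different. The proofs are collected in Appendix~\ref{app}.

\section{Noise Imbalance under the Rescaling Symmetry}\label{sec:imbalance}

\subsection{A Model with a Bottleneck}

Let $V\in\mathbb R^{n\times d}$ be the first layer and $U\in\mathbb R^{m\times d}$ the last. Between them we place $D-1$ scalar layers $w_k$, and set
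\begin{equation}
\ell=\tfrac12|Wx-y|^2,\quad W=\gamma UV^T,\quad \gamma=\prod_{k=1}^{D-1}w_k .
\end{equation}
Here $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ will be the operator norm. For $D=1$, this is the general two-layer linear network of width $d$. For $d=1$, it is the general deep linear network of width one.

The labels are $y=Ax$, where $A$ has rank larger than $d$. The linear autoencoder \cite{bh} is the case $A=I$. A dataset with linearly independent inputs has the form $y=Ax$ for any labels, and we then restrict $x$ and $V$ to the span of the inputs. The inputs are bounded, and we choose units in which $\operatorname{ess\,sup}|x|=1$. Write $\Sigma=\E[xx^T]$ and $K=A\Sigma A^T$. We assume the following throughout.
\begin{enumerate}
\item[(A1)] The support of $x$ is not contained in the union of a proper nonzero subspace and its orthogonal complement, and $\mathbb P(0<|x|<1)>0$.
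\item[(A2)] The $d$-th largest eigenvalue of $K$ exceeds the next one. Let $P_*$ project onto the top $d$ eigenvectors.
\item[(A3)] For each nonzero $\varphi$ in the range of $P_*$, the vector $(\varphi^TAx)(I-P_*)Ax$ is not almost surely zero.
\item[(A4)] The initialization $\theta_0$ does not depend on $\eta$, it satisfies $w_k^2>|V|^2$ for all $k$, and the gradient flow from $\theta_0$ converges to a global minimum.
\end{enumerate}
Conditions (A1)--(A3) exclude only degenerate data, and they allow both finite datasets and continuous distributions. For $D=1$, almost every $\theta_0$ satisfies (A4) \cite{bah}. For $D\geq2$, it holds in particular near every global minimum with $w_k^2>|V|^2$. The data, the architecture and $S$ are fixed as $\eta\to0$.

\subsection{A Law of Balance without a Solution}

Let $g_U$, $g_V$ and $g_k$ be the minibatch gradients. The rescaling symmetries have the charges $Q=U^TU-V^TV$ and $q_k=w_k^2-|V|^2$. One step of SGD changes them by exactly
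\begin{equation}\label{eq:balance}
\begin{aligned}
\Delta Q&=\eta^2(g_U^Tg_U-g_V^Tg_V),\\
\Delta q_k&=\eta^2(g_k^2-|g_V|^2).
\end{aligned}
\end{equation}
This is the discrete form of the law of balance of Ref.~\cite{zlu}.

At a global minimum, $W=P_*A$, and the residual of every sample is orthogonal to the range of $U$. Nothing is propagated backward, so $g_V=0$ for every minibatch, while $g_U$ still fluctuates. Therefore $Q$ grows. We measure this growth by $N=\gamma^2U^TU$, since the Hessian of $L$ with respect to $V$ is $\Sigma\otimes N$.

\begin{theorem}\label{thm:climb}
There are constants $c,C>0$ such that, with probability tending to one as $\eta\to0$,
\begin{equation}
c\,\eta\sqrt t\,I\preceq N_t\preceq C\eta\sqrt t\,I
\end{equation}
for all $\eta^{-2}\leq t\leq c\eta^{-4}$. The maximum of $L(\theta_t)-L_*$ over these steps tends to zero in probability.
\end{theorem}

We do not claim the drift as a new phenomenon; see Refs.~\cite{zlu,zwlw,pz}. What we need is its control over $\eta^{-4}$ steps, far beyond the diffusive time scale $\eta^{-2}$. By that time the normalized sharpness
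\begin{equation}
s(t)=\eta\|N_t\|
\end{equation}
is of order one. A small learning rate therefore postpones the effects of discreteness but does not remove them.

\section{Edge of Stability and Long-Time Distribution}\label{sec:edge}

In Sec.~\ref{sub:0}, we define the stability thresholds through the model without hidden layers. Sections~\ref{sub:edge} and \ref{sub:tail} give the critical sharpness and the tail for every width. Section~\ref{sub:long} follows the dynamics through repeated catapults, and Sec.~\ref{sub:noise} adds label noise.

\subsection{Depth-$0$ Thresholds}\label{sub:0}

Let $H_1,H_2,\ldots$ be independent copies of the minibatch covariance $H=S^{-1}\sum_{x\in\mathcal B}xx^T$. Linear regression with step size $s$ multiplies its error by $\Pi_k=(I-sH_k)\cdots(I-sH_1)$. Define
\begin{equation}
\rho_p(s)=\lim_{k\to\infty}\left(\E\|\Pi_k\|^p\right)^{1/k}.
\end{equation}

\begin{proposition}\label{prop}
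For every $p>1$, there is a number $s_p>2$ such that $\rho_p(s)<1$ for $0<s<s_p$ and $\rho_p(s)>1$ for $s>s_p$. The function $p\mapsto s_p$ is continuous and strictly decreasing.
\end{proposition}

Thus $s_2$ is the threshold of mean-square stability, and $s_2<s_{8/5}<s_{4/3}$.

\textbf{Example}. If the law of $x$ is rotation invariant, the successive factors by which $|\Pi_kz|$ changes are independent, as in Ref.~\cite{gsz}. For $S=1$, the threshold $s_p$ is then the positive root of
\begin{equation}
\E\left[\left(1-s(2-s|x|^2)x_1^2\right)^{p/2}\right]=1 .
\end{equation}

\subsection{The Critical Sharpness}\label{sub:edge}

A spike of the loss changes $s(t)$ by a nonvanishing amount once $V$ becomes comparable to another layer. We call such a spike a catapult. For $D=1$, the other layer is $U$, of size $\eta^{-1/2}$, and the loss is then of order $\eta^{-2}$. For $D\geq2$, it is a scalar layer of size $1$, and the loss is of order $\eta^{-1}$. Accordingly, put $\beta_1=2$, and $\beta_D=1$ for $D\geq2$. For $\delta>0$, define
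\begin{equation}
\tau_\beta=\min\{t\geq\eta^{-2}:L(\theta_t)-L_*\geq\delta\eta^{-\beta}\}.
\end{equation}
The time of the first catapult is $\tau=\tau_{\beta_D}$. We say that an event holds \emph{typically} if its probability satisfies $\lim_{\delta\to0}\liminf_{\eta\to0}\mathbb P=1$.

\begin{theorem}\label{thm:edge}
Let $0\leq\beta\leq\beta_D$ and $p=8/(4+\beta)$. There are $c,C>0$ such that, for every $\epsilon>0$, typically $c\eta^{-4}\leq\tau_\beta\leq C\eta^{-4}$ and
\begin{equation}
s_p-\epsilon\leq s(\tau_\beta)\leq\max_{\eta^{-2}\leq t\leq\tau_\beta}s(t)\leq s_p+\epsilon .
\end{equation}
In particular, the first catapult occurs at the sharpness $s_\alpha$, with $\alpha$ given by Eq.~\eqref{eq:alpha}.
\end{theorem}

The following count explains the exponent. Near the edge, each step turns the range of $U$ by a random angle of order $\eta^2$. The first layer therefore lags behind its optimal value by a relative amount $\eta^2$. This lag obeys a Kesten recursion, whose index is $p$ when $s(t)=s_p$. A spike of height $\eta^{-\beta}$ requires an amplification by $\eta^{-2-\beta/2}$, which has probability about $\eta^{p(2+\beta/2)}$ per step. The law of balance allows $\eta^{-4}$ attempts. The two numbers match when $p(2+\beta/2)=4$.

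The case $\beta=0$ gives mean-square stability a precise role: $s_2$ is where spikes of order one first appear. These spikes are too small to stop the growth. SGD continues through the whole interval $(s_2,s_\alpha)$, in which the minima that it visits are unstable in mean square.

\subsection{Power-Law Tail}\label{sub:tail}

The lag just described gives the first-layer gradient a natural size $\eta^{3/2}$. The next theorem counts how often this size is exceeded by a factor $\eta^{-b}$.

\begin{theorem}\label{thm:tail}
Let $0<b<4/\alpha$ and $\epsilon>0$. Let $f_b$ be the fraction of the steps $\eta^{-2}\leq t<\tau$ at which $|\nabla_VL(\theta_t)|\geq\eta^{3/2-b}$. Then typically
\begin{equation}\label{eq:tail}
\eta^{\alpha b+\epsilon}\leq f_b\leq\eta^{\alpha b-\epsilon}.
\end{equation}
\end{theorem}

This is a power law of index $\alpha$ along a single trajectory, valid from the natural size up to the size of a catapult. In linear regression the user fixes the step size, and the tail index follows from it. Here the index is fixed, and the network adjusts its effective step size $s(t)$ to produce it. The input distribution and the batch size affect $s_\alpha$ but not $\alpha$.

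\subsection{After the First Catapult}\label{sub:long}

To follow the dynamics further, we must rule out a catapult that destroys the network. We do so for $d=1$ when $s_\alpha\leq2.1$. This condition holds, for example, if $S=1$ and $|x|^2\geq0.96$ almost surely, because no matrix $I-sxx^T$ shortens a vector once $s\geq2/0.96$.

\begin{theorem}\label{thm:long}
Let $d=1$ and $s_\alpha\leq2.1$. For every $T_1>0$ and every sufficiently large $T_2$, the following statements hold on the window $T_1\eta^{-4}\leq t\leq T_2\eta^{-4}$ as $\eta\to0$.
\begin{enumerate}
\item[(1)] The maximum of $s(t)$ converges to $s_\alpha$ in probability.
\item[(2)] Equation~\eqref{eq:tail} holds with probability tending to one, with $f_b$ computed on the window.
\item[(3)] For every $\epsilon>0$ there is a $C$ such that, for each $g\in(0,1)$, the expected fraction of steps with $s(t)\geq s_\alpha-g$ is at most $Cg^{1-\alpha/2-\epsilon}+o(1)$.
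\end{enumerate}
\end{theorem}

By item 1, the threshold $s_\alpha$ is a ceiling that is reached arbitrarily late. By item 3, the sharpness does not settle there. It keeps falling by amounts that do not vanish with $\eta$, and then climbs back.

\subsection{Effect of Label Noise}\label{sub:noise}

Now let $y=Ax+\sigma\xi$, where $\xi$ is bounded, centered, independent of $x$, and has a full-rank covariance. The first layer then has noise of its own, which enlarges the lag.

\begin{theorem}\label{thm:noise}
If $\sigma\leq\eta^2$, Theorems~\ref{thm:climb}--\ref{thm:tail} hold unchanged. If $\sigma=\eta^a$ with $2-\beta_D/2<a\leq2$, then Theorem~\ref{thm:climb}, Theorem~\ref{thm:edge} for $\beta=\beta_D$, and Theorem~\ref{thm:tail} hold with
\begin{equation}\label{eq:alphanoise}
p=\alpha=\frac{8}{2a+\beta_D}
\end{equation}
and with $\eta^{3/2-b}$ replaced by $\eta^{a-1/2-b}$.
\end{theorem}

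For a two-layer network, the first catapult can therefore occur at $s_p$ for any $p\in[4/3,2)$. The thresholds $s_p$ do not depend on $\sigma$. Hence the linearized multipliers $I-sH$ alone do not determine where the climb ends.

\section{Conclusion}

We have shown that an unattainable noise balance carries SGD to the edge of stability at every small learning rate. The location of the edge and the tail index are both set by a competition between the time needed to sharpen and the rarity of a catapult.

The results have definite limits. The networks are linear, and the additional layers are scalar. For general width and data, the theorems end at the first catapult. The tail is determined on a logarithmic scale, and the long-time statements concern time averages over order $\eta^{-4}$ steps, not an invariant measure at fixed $\eta$. The indices for nonlinear networks and for deep networks with wide intermediate layers remain open.

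\onecolumngrid
\appendix
\section{Theoretical Considerations}\label{app}

\subsection{Background}

We prove Theorems~\ref{thm:climb}--\ref{thm:tail} with the label noise included, which also proves Theorem~\ref{thm:noise}. Set $a=2$ if $\sigma\leq\eta^2$. In all cases $\sigma+\eta^2\asymp\eta^a$ and $\alpha=4/(a+\beta_D/2)\in[4/3,2)$. Note that $a>1$, and that $a>3/2$ if $D\geq2$.

On a function of the state, a prime denotes the value after one step and $\Delta$ the increment. The average over future minibatches is $\E_t$. Positive constants $c,C$ do not depend on $\eta$, $\delta$ or $t$. The symbol $\asymp$ denotes two-sided bounds by such constants, in the Loewner order for matrices. Assumptions (A1) and (A3) imply $\Sigma\succ0$.

Let $\Xi=S^{-1}\sum_{\mathcal B}\xi x^T$ and $G=(W-A)H-\sigma\Xi$. Then
\begin{equation}
g_U=\gamma GV,\qquad g_V=\gamma G^TU,\qquad g_k=\langle g_V,V\rangle/w_k .
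\end{equation}
Since $U^Tg_U=g_V^TV$, Eq.~\eqref{eq:balance} follows. As long as $q_k>0$, we have $|g_k|\leq|g_V|$ and
\begin{equation}\label{eq:dq}
-\eta^2|g_V|^2\leq\Delta q_k\leq-(q_k/w_k^2)\,\eta^2|g_V|^2 .
\end{equation}

Suppose that $N$ is invertible. Let $P$ project onto the range of $U$, let $P^\perp=I-P$, and define the lag $R=V-\gamma A^TUN^{-1}$. Then $W-A=\gamma UR^T-P^\perp A$, and so
\begin{gather}
Y:=L-L_*=F+\tfrac12\Tr[R^T\Sigma RN],\qquad F:=\tfrac12\Tr[(P_*-P)K],\label{eq:Y}\\
\nabla_VL=\Sigma RN,\qquad g_V=HRN-\sigma\gamma\,\Xi^TU .\label{eq:gV}
\end{gather}
By (A2), $P_*$ is the unique minimizer of $F$ among projectors of rank $d$, and it is nondegenerate. For sufficiently small $F$ and all $\varphi$ in the range of $P$, we therefore have
\begin{equation}\label{eq:nondeg}
|P^\perp KP|^2\asymp F,\qquad \E|P^\perp AHA^T\varphi|^2\asymp\E|A^TP^\perp AHA^T\varphi|^2\asymp|\varphi|^2 .
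\end{equation}
For the second statement, note that $xx^T$ lies in the support of $H$ whenever $x$ lies in the support of the inputs, and that $A^TP^\perp Az=0$ implies $P^\perp Az=0$. Both expectations are thus positive at $P=P_*$ by (A3). Compactness and continuity give the bounds.

\subsection{Proof of Proposition~\ref{prop}}

The proof uses two known devices: quasi-multiplicativity for irreducible matrices \cite{feng} and invariant $L^p$ norms \cite{protasov}.

\begin{proof}
Let $M_k=\E\|\Pi_k\|^p$. This sequence is submultiplicative, so $\rho_p=\inf_kM_k^{1/k}$. Call a product of matrices $I-sH$, with each $H$ in the support, a word. A subspace is invariant under $xx^T$ only if it contains $x$ or is orthogonal to $x$. By (A1), no proper nonzero subspace is invariant under all words. The span of the images of $z\neq0$ under words of length at most $j$ grows with $j$ until it is invariant, so it equals $\mathbb R^n$ for $j=n-1$. By compactness, $\sum_{j<n}\E|B\Pi_jz|^p\geq c\|B\|^p|z|^p$ for every matrix $B$. Taking for $B$ an independent copy of $\Pi_k$ gives
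\begin{equation}\label{eq:quasi}
\sum_{j=0}^{n-1}\E|\Pi_{k+j}z|^p\geq cM_k|z|^p ,
\end{equation}
with $c$ independent of $k$ and locally uniform in $(p,s)$.

Iterating this $l$ times gives $M_i\geq(cM_k/n)^l$ for some $i\in[lk,l(k+n)]$. So $M_k>2n/c$ implies $\rho_p^{k+n}\geq2$. Consequently, $\rho_p>1$ if and only if some $M_k$ exceeds $2n/c$, and $\rho_p<1$ if and only if some $M_k$ is less than $1$. Both conditions are open in $(p,s)$. On compact subsets of these two regions, $M_k$ tends uniformly to $\infty$ and to $0$, respectively.

For $s\leq2$, no word lengthens a vector. Choose $x$ in the support with $0<|x|<1$. The matrix $I-sxx^T$ strictly shortens every vector that is not orthogonal to $x$. By the spanning property, $\E|\Pi_nz|^p<|z|^p$ for all $z\neq0$, so $\rho_p(s)<1$. For large $s$, we have $\rho_p(s)\geq\|I-s\Sigma\|^p>1$. By openness, $\rho_p(s)=1$ for some $s>2$.

Fix such an $s$. Then $1\leq M_k\leq C$. Let $|z|_*^p$ be a locally uniform subsequential limit of $l^{-1}\sum_{k<l}\E|\Pi_kz|^p$. By Eq.~\eqref{eq:quasi}, $|\cdot|_*$ is a norm, and
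\begin{equation}
\E|(I-sH)z|_*^p=|z|_*^p .
\end{equation}
It is a limit of norms of subspaces of $L^p$, which share a modulus of convexity, so $|\cdot|_*^p$ is strictly convex. For $0<\vartheta<1$, write $(I-\vartheta sH)z=(1-\vartheta)z+\vartheta(I-sH)z$. Since $Hz\neq0$ with positive probability, $\E|(I-\vartheta sH)z|_*^p<|z|_*^p$ for $z\neq0$. Hence $\rho_p(\vartheta s)<1$. The solution $s=s_p$ of $\rho_p(s)=1$ is therefore unique. Openness gives $\rho_p>1$ beyond it, and also the continuity of $s_p$.

Finally, let $1<\tilde p<p$ and $s=s_p$. By Jensen's inequality, $\E|\Pi_kz|_*^{\tilde p}$ is nonincreasing in $k$. Suppose that $\rho_{\tilde p}(s)=1$. Then the nested compact sets $\{z:|z|_*=1,\ \E|\Pi_kz|_*^{\tilde p}=1\}$ are nonempty and have a common point $z$. Equality in Jensen's inequality shows that every word maps $z$ to a vector of norm one. These vectors span $\mathbb R^n$, so the words are uniformly bounded. But $I-sxx^T$ with $|x|=1$ has the eigenvalue $1-s<-1$. This contradiction gives $s_{\tilde p}>s_p$.
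\end{proof}

\subsection{Proof of Theorem~\ref{thm:climb}}

\begin{proof}
Put $\lambda=\lambda_t=(1+\eta^2t)^{1/2}$, $\mu=\eta/\lambda$, $\nu=\mu+\eta\lambda\sigma$, and $t_0=\lfloor c_0^2\eta^{-4}\rfloor$. Thus $\eta\lambda\leq2c_0$ for $t\leq t_0$. Fix a small $\epsilon>0$. SGD converges to gradient flow on bounded time intervals \cite{ky}. By (A4), there is a step $t_b=O(1/\eta)$ at which, with probability tending to one, the state is close to the limit of the flow, $Y\leq\epsilon^2$, and the charges are within $o(1)$ of their initial values. We condition on such a state. Let $t_*$ be the first later step at which $t=t_0$ or one of the conditions
\begin{equation}\label{eq:boot}
Y\leq\epsilon,\qquad B^{-1}\lambda I\preceq N\preceq B\lambda I,\qquad q_k\geq q_k(0)/2
\end{equation}
fails. The constant $B$ is chosen in Part II, and $c_0$ is then chosen small.

(\textbf{Part I}) We show that the loss stays small. Constants in this part may depend on $B$. Before $t_*$, the matrix $W$ is bounded and $V=\gamma W^TUN^{-1}$. Hence $|V|^2\leq C/\lambda$ and $|w_k|\asymp1$. Equations~\eqref{eq:Y}--\eqref{eq:nondeg} give
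\begin{equation}
|g_U|^2\leq C/\lambda,\quad |g_V|^2\leq C(|\nabla_VL|^2+\sigma^2\lambda),\quad |\nabla_UL|^2\leq CY/\lambda,\quad |\nabla_VL|^2\leq C\lambda Y,\quad Y\leq C\lambda|\nabla L|^2 .
\end{equation}
For the last bound, use $|R|\leq C|\nabla_VL|/\lambda$ and $P^\perp\nabla_UL=-\gamma^2P^\perp KUN^{-1}-\gamma P^\perp A\Sigma R$.

By the rescaling symmetry, $L$ is the same polynomial in the bounded variables $(U/\sqrt\lambda,\sqrt\lambda V,w_k)$ as in the original ones. These variables move by at most $C(\nu+\eta\sqrt\lambda|\nabla_VL|)$ in a step. For small $c_0$, Taylor's formula gives
\begin{equation}\label{eq:descent}
\E_t\Delta Y\leq-\tfrac12\eta|\nabla L|^2+C\nu^2,\qquad |\Delta Y|\leq C(\eta|\nabla_VL|^2+\nu\sqrt Y+\nu^2).
\end{equation}
The ratio $\nu^2/\mu\leq C(\eta+\sigma^2\eta^{-2})$ is bounded by a positive power of $\eta$. Fix an integer $j\geq2$ for which $(\nu^2/\mu)^j=o(\eta^4)$. Using $\eta|\nabla_VL|^2\leq Cc_0Y$ and taking $c_0$ small, we obtain
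\begin{equation}
\E_t\Delta(Y^j)\leq-\tfrac14\eta Y^{j-1}|\nabla L|^2+C(\nu^2Y^{j-1}+\nu^{2j})\leq-c\mu Y^j+C(\nu^2Y^{j-1}+\nu^{2j})\leq C(\nu^2/\mu)^j .
\end{equation}
Hence $\mathbb P(Y_{t_*}>\epsilon)\leq\epsilon^j+o(1)$. Next, multiply the first inequality of Eq.~\eqref{eq:descent} by the nonincreasing weight $\eta\lambda_t^{-i}$ and sum. Since $\sum\mu^2\leq C\log(1/\eta)$,
\begin{equation}\label{eq:quiet}
\E\sum_{t_b\leq t<t_*}\eta^2\lambda_t^{-i}\left(|\nabla_VL|^2+|g_V|^2\right)\leq C\left(\eta\log(1/\eta)+\sigma^2\eta^{i-3}\right),\qquad i=0,1 .
\end{equation}
The right side tends to zero for $i=1$, and also for $i=0$ if $D\geq2$. By Eq.~\eqref{eq:dq}, each $q_k$ changes by $o(1)$ in probability. Moreover, $\Gamma^V_t=\eta^2\sum_{t_b\leq l<t}g_V^Tg_V$ is $o(\lambda_t)$ uniformly. With probability tending to one, $\Gamma^V_t\preceq U_t^TU_t$ for all $t\leq t_*$.

(\textbf{Part II}) We work on the events just described, for $t\leq t_*$. Constants now do not depend on $B$. For $v\in\mathbb R^d$, put $\varphi=\gamma UN^{-1}v$, so that $Vv=W^T\varphi$ and $|\varphi|^2=v^TN^{-1}v$. As $W$ is close to $P_*A$, we have $V^TV\asymp N^{-1}$. Since $\gamma^2\geq\prod q_k\geq c$, this gives $U^TU\preceq C(V^TV)^{-1}$. Let $\Gamma_t=\eta^2\sum_{t_b\leq l<t}g_U^Tg_U$. By Eq.~\eqref{eq:balance},
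\begin{equation}\label{eq:ledger}
U^TU+\Gamma^V=Q_{t_b}+V^TV+\Gamma .
\end{equation}
Therefore $V^TV\preceq2U^TU+CI\preceq C(V^TV)^{-1}+CI$, so $V$ is bounded. It follows that $|\gamma|\asymp1$ and $N\succeq cI$. Equation~\eqref{eq:ledger} now gives $N\asymp I+\Gamma$.

From $g_Uv=\gamma GW^T\varphi$ and Eq.~\eqref{eq:nondeg}, we have $g_U^Tg_U\preceq CN^{-1}$ and $\E_t[g_U^Tg_U]\succeq cN^{-1}$. The first bound gives $\Delta\Tr[(I+\Gamma)^2]\leq C\eta^2$, and so $N\preceq C\lambda I$. The second then gives $\E_t\Delta\Gamma\succeq c\eta^2\lambda^{-1}I$. The martingale part of $\Gamma$, stopped at $t_*$, has total variance $O(\sum\eta^4\lambda^{-2})=o(1)$. By Doob's inequality, $N\asymp I+\Gamma\succeq c\lambda I$ with probability tending to one.

Choose $B$ larger than these constants require. Then no condition in Eq.~\eqref{eq:boot} fails before $t_0$, except with probability $\epsilon^j+o(1)$. Neither $B$ nor $c_0$ depends on $\epsilon$, which is arbitrary.
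\end{proof}

\subsection{Dynamics near the Edge}

Put $r=\eta^{\beta_D/2}$ and $\omega=r(\sigma+\eta^2)$. Then $\eta\leq r$ and $\omega\asymp\eta^{4/\alpha}=o(\eta^2)$. We use the variables
\begin{equation}
\bar U=\sqrt\eta\,\gamma U,\quad \bar V=\frac r{\sqrt\eta}V,\quad \Lambda=\eta N=\bar U^T\bar U,\quad Z=\frac r{\sqrt\eta}R=\bar V-rA^T\bar U\Lambda^{-1},\quad \hat\Lambda=\eta Q\prod_kq_k .
\end{equation}
Note that $\bar V=V$ for $D\geq2$, and that $s(t)=\|\Lambda_t\|$. The exact updates are
\begin{equation}\label{eq:exact}
\bar V'=\bar V-HZ\Lambda+r\sigma\Xi^T\bar U,\qquad
\bar U'=\frac{\gamma'}{\gamma}\left[\bar U-\frac{\eta^2\gamma^2}{r^2}\left(\bar UZ^TH-rP^\perp AH-r\sigma\Xi\right)\bar V\right].
\end{equation}
Call a set of states \emph{regular} if, with fixed constants, $\underline sI\preceq\Lambda\preceq\bar sI$, $q_k\asymp1$, $|Z|\leq C$, $\Lambda'\succeq cI$ for every minibatch, and $F\leq f_0$. The constant $f_0\leq1$ is chosen small after the others. On a regular set,
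\begin{equation}\label{eq:dict}
Y-F\asymp|Z|^2/r^2,\qquad |\nabla_VL|\asymp\eta^{a-1/2}|Z|/\omega,\qquad |\hat\Lambda-\Lambda|\leq C(|Z|^2+r^2).
\end{equation}

\begin{lemma}\label{lem:form}
On a regular set, the following statements hold, with $e=(|Z|^2+r^2)(|Z|+\omega)$.

(a) $|\Delta\bar U|+|\Delta\gamma|\leq C(|Z|^2+r^2)$ and $Z'=Z-HZ\Lambda+\omega J+O(e)$. The random matrix $J$ is bounded and Lipschitz in $(\bar U,\gamma)$. It satisfies $|\E J|\leq C\sqrt F$ and $\E|Jv|\geq c|v|$ for all $v\in\mathbb R^d$.

(b) $|\Delta q_k|\leq C|Z|^2+o(\eta^4)$ and $\Delta\hat\Lambda=\eta^4\mathcal P+O(|Z|^2)+o(\eta^4)$, where $0\preceq\mathcal P\preceq CI$ and $\E_t\mathcal P\succeq cI$.

(c) For each $p\in(1,2)$, $\E_t\Delta(F^2)\leq C\eta^2(|Z|/r)^p+C\eta^6$.
\end{lemma}

\begin{proof}
Let $\Omega=P^\perp AHA^T\bar U\Lambda^{-1}$. For $D\geq2$, we have $w_k'/w_k=1+\langle\Delta V,V\rangle/w_k^2$. Thus $\gamma'/\gamma=1+O((|Z|+r\sigma)(|Z|+r))$ for every $D$, and Eq.~\eqref{eq:exact} gives
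\begin{equation}\label{eq:dU}
\Delta\bar U=\eta^2\gamma^2\Omega+O(|Z|^2+r|Z|+r^2\sigma).
\end{equation}
Since $\bar U^T\Omega=0$, the derivative of $\bar U\Lambda^{-1}$ in the direction $\Omega$ is $\Omega\Lambda^{-1}$. This proves the expansion in (a), with
\begin{equation}
\omega J=r\sigma\,\Xi^T\bar U-r\eta^2\gamma^2A^T\Omega\Lambda^{-1}
\end{equation}
and a remainder at most $Cr(|Z|^2+r|Z|+r^2\sigma+\eta^4)\leq Ce$. The two terms of $J$ are uncorrelated, the first is centered, and $\E\Omega=P^\perp K\bar U\Lambda^{-1}$. Equation~\eqref{eq:nondeg} gives $|\E J|\leq C\sqrt F$ and $\E|Jv|^2\geq c|v|^2$. Since $J$ is bounded, (a) follows.

For (b), we have $\eta^{3/2}g_U=-\eta^2\gamma\Omega+O(|Z|^2+\eta|Z|+\eta^2\sigma)$. Both $\eta^3|g_V|^2$ and $|\Delta q_k|$ are at most $|\Delta\bar V|^2\leq C(|Z|^2+\omega^2)$. Insert these bounds into Eq.~\eqref{eq:balance} and use $\eta^3|Z|\leq|Z|^2+\eta^6$. This gives (b) with $\mathcal P=\gamma^2\Omega^T\Omega\prod_kq_k$.

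For (c), the bracket in Eq.~\eqref{eq:exact} equals $\bar U(I-\eta^2\gamma^2r^{-2}Z^TH\bar V)+O(\eta)$. The factor in parentheses has a bounded inverse, because $\Lambda'\succeq cI$. Multiplying by this inverse, we see that $\bar U'$ has the same range as
\begin{equation}
\bar U+\eta^2\gamma^2\left(\Omega+\sigma\Xi A^T\bar U\Lambda^{-1}\right)+O(\eta^2u),\qquad u:=|Z|/r .
\end{equation}
The function $F$ depends only on this range, and its gradient in $\bar U$ is $-\E\Omega$. By Eq.~\eqref{eq:nondeg}, $\E_t\Delta F\leq-c\eta^2F+C(\eta^2u+\eta^4)$ and $|\Delta F|\leq C(\eta^2\sqrt F+\eta^2u+\eta^4)$. Hence
\begin{equation}
\E_t\Delta(F^2)\leq-c\eta^2F^2+C(\eta^2uF+\eta^4F+\eta^4u^2+\eta^8).
\end{equation}
Apply Young's inequality to $uF$ and $\eta^2F$, and use $F^{p/(p-1)}\leq F^2$ and $\eta^2u^{2-p}\leq C$.
\end{proof}

The next lemma is the main estimate. It treats the stable and unstable eigenvalues of $\Lambda$ separately, and it needs no gap between them. Let the process start at a step $t_0$. Let $t_1\leq t_0+T\eta^{-4}$ be a stopping time before which the state lies in a regular set. Sums run over $t_0\leq t<t_1$.

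\begin{lemma}\label{lem:main}
Let $p>1$, let $\chi:(0,\infty)\to[0,1]$ be Lipschitz with compact support, and put $m_t=|Z_t\chi(\Lambda_t)|^p$.

(S) If $\chi$ is supported in $(0,s_p)$, then
\begin{equation}
\E\sum m_t\leq C\left(|Z_{t_0}|^p+\omega^p\eta^{-4}+\E\sum e_t^p\right).
\end{equation}

(U) If $\chi$ is supported in $(s_p,\infty)$, there is a $\zeta_0>0$ with the following property. For $\omega\leq\zeta\leq\zeta_0$, let $\mathcal N_\zeta$ be the number of steps with $|Z_t|>\zeta$. Then
\begin{equation}
\E\sum_{|Z_t|\leq\zeta}\left(m_t+\omega^p\chi(s(t))^p\right)\leq C\Big(\zeta^p(1+\E\mathcal N_\zeta)+\E\sum_{|Z_t|\leq\zeta}e_t^p\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix an integer $k$, and suppose that $|Z_t|\leq\zeta_0$, with $\zeta_0$ small in terms of $k$. The expansion in Lemma~\ref{lem:form}(a) also holds in a neighborhood of such a state, so we may iterate it. The map $\Lambda\mapsto\chi(\Lambda)$ is Lipschitz in the Frobenius norm. For $j\leq k+n$, we obtain
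\begin{equation}\label{eq:frozen}
|Z_{t+j}|\leq C_k(|Z_t|+\omega),\qquad |Z_{t+j}\chi(\Lambda_{t+j})-Z_j^\circ\chi(\Lambda_t)|\leq C_ke_t .
\end{equation}
Here $Z^\circ_0=Z_t$ and $Z^\circ_{j+1}=Z^\circ_j-HZ^\circ_j\Lambda_t+\omega J$, driven by the same minibatches, with $(\bar U,\gamma)$ frozen at time $t$. In an eigenbasis of $\Lambda_t$, the column of $Z^\circ$ with eigenvalue $s$ obeys
\begin{equation}
z_{j+1}=(I-sH_{j+1})z_j+\omega J_{j+1}v ,
\end{equation}
where $v$ is a unit vector and the pairs $(H_j,J_j)$ are independent and identically distributed. Also, $|Z^\circ_j\chi(\Lambda_t)|^p$ is comparable to the sum of $\chi(s)^p|z_j|^p$ over the columns, with constants that depend only on $d$ and $p$.

(S) We have $\E|z_k|^p\leq2^pM_k|z_0|^p+C_k\omega^p$, and $M_k\to0$ uniformly on the support of $\chi$. For large $k$,
\begin{equation}
\E_t\left[m_{t+k}1_{t+k<t_1}\right]\leq\tfrac12m_t+C(\omega^p+e_t^p).
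\end{equation}
This also holds when $|Z_t|>\zeta_0$, since the left side is bounded and $e_t\geq\zeta_0^3$. The first $k$ terms of $\sum m_t$ are at most $C(|Z_{t_0}|+\omega)^p$. Summing over $t$ proves (S).

(U) By Lemma~\ref{lem:form}(a), $\E|z_1-z_0|\geq|\E(z_1-z_0)|\geq c|z_0|-C\omega\sqrt{f_0}$, and also $\E|z_1-z_0|\geq c\omega-C|z_0|$. As $f_0$ is small, these bounds combine to give $\E|z_1-z_0|\geq c(|z_0|+\omega)$.

The affine maps of steps $2,\ldots,i+1$ send $z_1$ to $z_{i+1}$, and they send $z_0$ to a copy of $z_i$. The difference of the images is $\tilde\Pi_i(z_1-z_0)$, where $\tilde\Pi_i$ is a copy of $\Pi_i$ independent of $z_1$. Thus $\E|\tilde\Pi_i(z_1-z_0)|^p\leq2^p(\E|z_{i+1}|^p+\E|z_i|^p)$. Summing over $k\leq i<k+n$ and applying Eq.~\eqref{eq:quasi} gives
\begin{equation}
\sum_{j=0}^n\E|z_{k+j}|^p\geq cM_k\left(|z_0|^p+\omega^p\right),
\end{equation}
with $c$ independent of $k$. Now $M_k\to\infty$ uniformly on the support of $\chi$. By Eq.~\eqref{eq:frozen}, we can choose $k$ so that
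\begin{equation}
\frac1{n+1}\sum_{j=0}^n\E_tm_{t+k+j}\geq2\left(m_t+\omega^p\chi(s(t))^p\right)-Ce_t^p .
\end{equation}
Sum this over the set $\mathcal G$ of steps $t<t_1$ with $|Z_t|\leq\zeta$, and take expectations. On the left, each index has total weight at most one, and each term is at most $C\zeta^p$ by Eq.~\eqref{eq:frozen}. At most $\mathcal N_\zeta+k+n$ of the indices lie outside $\mathcal G$. So the left side is at most $\E\sum_{\mathcal G}m_t+C\zeta^p(1+\E\mathcal N_\zeta)$, and (U) follows.
\end{proof}

To bound the errors, put $X=\E\sum|Z_t|^2$. We have $e\leq C(|Z|^3+r^2|Z|+r^2\eta^2)$ and $r^2\eta^2\leq r\omega$. For $1<p\leq2$, we also have $|Z|^p\leq\eta^{2p}(1+\eta^{-4}|Z|^2)$. Hence
\begin{equation}\label{eq:err}
\E\sum_{|Z_t|\leq\zeta}e_t^p\leq C\left(\zeta^{3p-2}X+r^p\omega^p\eta^{-4}(1+X)\right).
\end{equation}
We will repeatedly use that $\omega^p\eta^{-4}$ tends to $0$ for $p>\alpha$ and to $\infty$ for $p<\alpha$.

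\subsection{Proof of Theorem~\ref{thm:edge}}

\begin{proof}
In every case considered, $p=4/(a+\beta/2)\in[\alpha,2]$. By the proof of Theorem~\ref{thm:climb}, we may assume that $\tau_\beta>t_0$ and condition on a state at $t_0$ with
\begin{equation}\label{eq:start}
F=o(1),\qquad |Z|=o(r),\qquad q_k\asymp1,\qquad 2\underline sI\preceq\Lambda\preceq(s_p+o(1))I ,
\end{equation}
for a constant $\underline s>0$. Taking $c_0$ small also ensures $s(t)<1$ for $\eta^{-2}\leq t\leq t_0$. Since $a>\beta_D/2$, we have $2/a<\alpha$. Fix $p_0\in(2/a,\alpha)$ and $\bar s\in(s_\alpha,s_{p_0})$. Let $t_1$ be the earliest of $\tau$, of $t_0+\lfloor T\eta^{-4}\rfloor$, and of the first failure of
\begin{equation}\label{eq:region}
\underline sI\preceq\Lambda\preceq\bar sI,\qquad F\leq f_0,\qquad q_k\geq q_k(t_0)/2 .
\end{equation}
The constant $T$ is fixed in Part III. Before $t_1$, Eq.~\eqref{eq:dict} gives $|Z|\leq\zeta:=C\sqrt\delta$. For small $\delta$, these states form a regular set.

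(\textbf{Part I}) \emph{The accumulated lag is small.} Choose $p_1\in(\alpha,2)$. Since $s_2<s_{p_1}$, we can write $1=\chi_1+\chi_2$ on $[\underline s,\bar s]$, with $\chi_1$ supported in $(0,s_{p_1})$ and $\chi_2$ in $(s_2,\infty)$. Apply (S) to $\chi_1$ with exponent $p_1$, and (U) to $\chi_2$ with exponent $2$. Here $\mathcal N_\zeta=0$ and $|Z\chi_1(\Lambda)|^2\leq|Z\chi_1(\Lambda)|^{p_1}$. With Eq.~\eqref{eq:err}, we get $X\leq C\zeta^2+C\zeta X+o(1)(1+X)$. For small $\delta$,
\begin{equation}\label{eq:X}
X\leq C\delta+o(1).
\end{equation}

(\textbf{Part II}) \emph{The range of $U$ stays optimal.} Apply (S) with exponent $p_0$ and $\chi=1$ on $[\underline s,\bar s]$. Since $X\leq C$, this gives $\E\sum|Z_t|^{p_0}\leq C\omega^{p_0}\eta^{-4}$. By Lemma~\ref{lem:form}(c), at every stopping time up to $t_1$,
\begin{equation}
\E F^2\leq o(1)+C\eta^{ap_0-2}=o(1).
\end{equation}
Hence $\max_{t_0\leq t\leq t_1}F_t\to0$ in probability.

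(\textbf{Part III}) \emph{The sharpness climbs steadily.} Sum Lemma~\ref{lem:form}(b). The martingale $\eta^4\sum(\mathcal P-\E_t\mathcal P)$ has variance $O(\eta^4)$. The other errors are controlled by Eqs.~\eqref{eq:dict} and \eqref{eq:X}. For every $\epsilon>0$, typically
\begin{equation}\label{eq:speed}
\left(c\eta^4(t-i)-\epsilon\right)I\preceq\Lambda_t-\Lambda_i\preceq\left(C\eta^4(t-i)+\epsilon\right)I\qquad\text{for all }t_0\leq i\leq t\leq t_1 ,
\end{equation}
and each $q_k$ changes by less than $\epsilon$. The constants in Eq.~\eqref{eq:speed} do not depend on $T$, and we fix $T>2\bar s/c$. Then typically either $t_1=\tau$ or $s(t_1)>\bar s$.

(\textbf{Part IV}) \emph{The spike does not come late.} Before $\min(t_1,\tau_\beta)$, we have $|Z|\leq\zeta_\beta:=C\sqrt\delta\,r\eta^{-\beta/2}$, and $\zeta_\beta/\omega\asymp\sqrt\delta\,\eta^{-4/p}$. Choose $\tilde p\in(1,p)$ with $s_{\tilde p}<s_p+\epsilon$. Apply (U) up to this stopping time, with exponent $\tilde p$, level $\zeta_\beta$, and $\chi=1$ on $[s_p+\epsilon,\bar s]$. By Eq.~\eqref{eq:err},
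\begin{equation}
\eta^4\,\E\,\#\{t<\min(t_1,\tau_\beta):s(t)\geq s_p+\epsilon\}\leq C\left(\eta^{4-4\tilde p/p}+r^{\tilde p}\right)\to0 .
\end{equation}
The upper bound in Eq.~\eqref{eq:speed} now shows that typically $s(t)\leq s_p+3\epsilon$ for all $t_0\leq t\leq\min(t_1,\tau_\beta)$. For $\beta=\beta_D$, this excludes $s(t_1)>\bar s$. Therefore typically $\tau_\beta\leq\tau=t_1\leq C\eta^{-4}$.

(\textbf{Part V}) \emph{The spike does not come early.} Choose $\tilde p>p$ with $s_{\tilde p}>s_p-\epsilon$. Let $t_2$ be the earliest of $t_1$, $\tau_\beta$, and the first step with $s(t)>s_p-\epsilon$. Apply (S) up to $t_2$, with $\chi=1$ on $[\underline s,s_p-\epsilon]$. Since $e\leq(\zeta^2+r^2)(|Z|+\omega)$, the error term can be absorbed for small $\delta$. Thus
\begin{equation}
\E\sum_{t_0\leq t<t_2}|Z_t|^{\tilde p}\leq C\left(|Z_{t_0}|^{\tilde p}+\omega^{\tilde p}\eta^{-4}\right)=o(\zeta_\beta^{\tilde p}).
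\end{equation}
If $t_2=\tau_\beta$ and $F_{t_2}\leq\delta/2$, then $|Z_{t_2}|\geq c\zeta_\beta$, and so $|Z_{t_2-1}|\geq c\zeta_\beta$ with a smaller $c$. This event has probability $o(1)$. Hence typically $s(t)$ exceeds $s_p-\epsilon$ before $\tau_\beta$. The lower bound in Eq.~\eqref{eq:speed} then gives $s(\tau_\beta)\geq s_p-2\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}

\begin{proof}
Typically $\tau=t_1\asymp\eta^{-4}$. Constant factors can be absorbed into $\epsilon$, and we may assume $\alpha b+\epsilon<4$. By Eq.~\eqref{eq:quiet} with $i=0$, the expected number of steps in $[t_b,t_*)$ with $|\nabla_VL|\geq\eta^{a-1/2-b}$ is at most $C\eta^{-4+2b}\log(1/\eta)$. These steps are negligible because $\alpha<2$. After $t_0$, Eq.~\eqref{eq:dict} shows that it suffices to bound $\mathcal N_\zeta$ from both sides when $\zeta$ is any fixed multiple of $\omega\eta^{-b}$.

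For the upper bound, choose $p\in(1,\alpha)$ with $(\alpha-p)b<\epsilon$. Stop the process also when $s(t)$ exceeds $(s_\alpha+s_p)/2$, which typically does not happen. By (S) and Eq.~\eqref{eq:err}, $\E\sum|Z_t|^p\leq C\omega^p\eta^{-4}$. Hence $\E\mathcal N_\zeta\leq C\eta^{-4+pb}$, and Markov's inequality gives the claim.

For the lower bound, choose $p\in(\alpha,2)$ with $(p-\alpha)b<\epsilon$ and $4p/\alpha-4<4/\alpha-b$. Fix $\tilde s\in(s_p,s_\alpha)$. By Theorem~\ref{thm:edge} and Eq.~\eqref{eq:speed}, typically at least $c\eta^{-4}$ steps before $t_1$ have $s(t)\geq\tilde s$. Let $t_2$ be the earlier of $t_1$ and the time by which $\lceil\eta^{-4+\alpha b+\epsilon}\rceil$ steps with $|Z|>\zeta$ have occurred. Apply (U) up to $t_2$, with $\chi=1$ on $[\tilde s,\bar s]$. With Eq.~\eqref{eq:err} and $\zeta^{3p-2}\leq\zeta\leq C\eta^{4/\alpha-b}$, this gives
\begin{equation}
\eta^4\,\E\,\#\{t<t_2:s(t)\geq\tilde s\}\leq C\left(\eta^{\epsilon-(p-\alpha)b}+\eta^{4-4p/\alpha}\zeta+r^p\right)\to0 .
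\end{equation}
So typically $t_2<t_1$, which is the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}

\begin{proof}
Here $\sigma=0$, $Z$ is a vector, and $s=\Lambda$ and $\hat s=\hat\Lambda$ are scalars. Put $\kappa=1$ if $D=1$, and $\kappa=s\sum_kw_k^{-2}$ if $D\geq2$. Define
\begin{equation}
h=Z^THZ,\qquad \psi=\kappa h,\qquad E=\kappa|Z|^2 .
\end{equation}
Since $0\preceq H\preceq I$, we have $|HZ|^2\leq h$ and $\psi\leq E$. Start from Eq.~\eqref{eq:start}, with $\underline s\leq1/4$ and $\bar s\leq2.11$. Let $t_1$ be the first step at which $t>T_2\eta^{-4}$ or one of the conditions
\begin{equation}\label{eq:region2}
\underline s\leq s\leq\bar s,\qquad F\leq f_0,\qquad E\leq\min(1/7,s/3),\qquad w_k^2\geq\underline w
\end{equation}
fails. The constant $\underline w>0$ is chosen in Part II. The third condition gives $\hat s\geq s/2$ if $D=1$, and $w_k^2\leq2q_k\leq C$ if $D\geq2$. In both cases $\hat s\leq s$.

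(\textbf{Part I}) \emph{One-step bounds.} If $D=1$, Eq.~\eqref{eq:exact} gives $s'=s(1-h)^2+O(r)$. If $D\geq2$, then $w_k'=w_k(1-sh/w_k^2)+O(r)$, while $\eta|U|^2$ changes by $O(r)$. In that case $\kappa=\eta|U|^2\sum_k\prod_{j\neq k}w_j^2$ increases by at most $O(r)$. Using $\psi\leq1/7$, we obtain for every $D$
\begin{equation}\label{eq:s1}
-2s\psi-O(r)\leq\Delta s\leq-\tfrac{12}7s\psi+O(r).
\end{equation}
In particular, the states before $t_1$ form a regular set. Next, $Z'=(I-sH)Z+O(r|\Delta\bar U|)$. With Eq.~\eqref{eq:dU}, this gives
\begin{equation}\label{eq:s2}
\Delta|Z|^2\leq s(s-2)h+Cr(|Z|^2+\eta^4),\qquad \Delta E\leq s(s-2)\psi+O(r).
\end{equation}
Finally,
\begin{equation}\label{eq:s3}
-Ch\leq\Delta\hat s\leq-c|HZ|^2+C(\eta^2|Z|^2+\eta^4).
\end{equation}
For $D=1$, this follows from the identity $\Delta\hat s=s(\bar V^THZ)^2-s^2|HZ|^2+\eta^2|P^\perp AH\bar V|^2$, whose first two terms sum to at most $-s\hat s|HZ|^2$. For $D\geq2$, it follows from Eq.~\eqref{eq:dq} and
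\begin{equation}\label{eq:s4}
-\eta s^2|HZ|^2\leq\eta\Delta Q\leq\eta^3|g_U|^2\leq C(\eta^2|Z|^2+\eta^4),
\end{equation}
where the last constant does not depend on $\underline w$.

We have $\E_t|HZ|^2\geq c|Z|^2$, and $\hat s$ is bounded. Summing Eq.~\eqref{eq:s3} therefore gives $X\leq C$. Hence $\E\mathcal N_\zeta\leq C/\zeta^2$, and the errors in the first inequality of Eq.~\eqref{eq:s2} have a sum that tends to zero in probability.

(\textbf{Part II}) \emph{No condition in Eq.~\eqref{eq:region2} fails.} In this part, $o(1)$ is meant in probability, uniformly over $t\leq t_1$. Part II of the proof of Theorem~\ref{thm:edge} used only $X\leq C$, so $F=o(1)$. Apply (U) at level $\zeta_0$, with $p$ slightly less than $\alpha$. For each $\epsilon>0$, it shows that only $o(\eta^{-4})$ steps have $s\geq s_\alpha+\epsilon$. Since $\hat s\leq s$, the upper bound in Eq.~\eqref{eq:s3} yields $\hat s\leq s_\alpha+o(1)$.

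Fix a small $\zeta>0$. Every step $t\leq t_1$ comes at most $\mathcal N_\zeta+1$ steps after one with $|Z|\leq\zeta$. By Eqs.~\eqref{eq:s1} and \eqref{eq:s2}, both $s$ and $E+0.065s$ increase by at most $O(r)$ per step, because $s-2\leq0.11<0.065\cdot12/7$. Therefore
\begin{equation}\label{eq:ceiling}
s(t)\leq s_\alpha+C\zeta^2+o(1),\qquad E_t\leq0.065\cdot2.11+C\zeta^2+o(1)<0.14 .
\end{equation}

For the lower bound on $s(t)$, consider the stretch that follows the last step before $t$ with $s>3/2$. At its start, $s-4E\geq\frac32\cdot\frac57-0.56-o(1)>\frac12$. While $s\leq3/2$, Eqs.~\eqref{eq:s1} and \eqref{eq:s2} give $\Delta(s-4E)\geq-O(r)$. So $s\geq1/2$, and hence $E<s/3$, until the first step of the stretch with $|Z|\leq\zeta$; this takes at most $\mathcal N_\zeta$ steps. From that step on, Eq.~\eqref{eq:s2} gives $|Z|^2\leq\zeta^2+o(1)$ and $\sum h\leq C\zeta^2+o(1)$. By Eqs.~\eqref{eq:s3} and \eqref{eq:dict}, $s$ then falls by at most $C\zeta^2+o(1)$. If no earlier step has $s>3/2$, the last argument applies from $t_0$. For small $\zeta$, we conclude that $s(t)>\frac32\underline s$ and $E_t<s(t)/3$.

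For $D\geq2$, Eq.~\eqref{eq:s4} gives $\eta|U|^2\leq C(1+T_2)+o(1)$. Since $s=\eta|U|^2\prod w_k^2$ and each $w_k$ is bounded above, $w_k^2\geq c/(1+T_2)$, with $c$ independent of $\underline w$. Choose $\underline w$ smaller than this. Then $t_1>T_2\eta^{-4}$ with probability tending to one. As $\zeta$ is arbitrary, Eq.~\eqref{eq:ceiling} also proves the upper bound in item 1.

(\textbf{Part III}) \emph{Items 1 and 2.} Since $X\leq C$, a step with $|Z|\leq\eta^{3/2}$ occurs within $o(\eta^{-4})$ steps after $(T_1+1)\eta^{-4}$, with probability tending to one. The state there satisfies Eq.~\eqref{eq:start} with $p=\alpha$, for a smaller $\underline s$. The constants do not depend on $T_2$, by Part II with the horizon $T_1+2$. Restart the proof of Theorem~\ref{thm:edge} from this step. If $T_2$ is large, then for every $\epsilon>0$ the value $\hat s$ exceeds $s_\alpha-\epsilon$ between $(T_1+1)\eta^{-4}$ and $T_2\eta^{-4}$, with probability tending to one. This proves item 1.

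By Eq.~\eqref{eq:s3}, for each $\tilde s<s_\alpha$ the window then contains at least $c\eta^{-4}$ steps with $s\geq\hat s\geq\tilde s$. The proof of Theorem~\ref{thm:tail} used only this fact, the ceiling, and $X\leq C$. It therefore proves item 2.

(\textbf{Part IV}) \emph{Item 3.} Choose $p\in(\alpha,2)$ with $p<\alpha+2\epsilon$, and $\tilde s\in(s_p,s_\alpha)$. We may assume $s_\alpha-2g>\tilde s$. By (U) at level $\zeta_0$ and $X\leq C$,
\begin{equation}
\E\sum_{s(t)\geq\tilde s}|Z_t|^p\leq C .
\end{equation}
Stop the process also when $s>s_\alpha+g$, which has probability $o(1)$. The function $\Psi=\max(\hat s-s_\alpha+2g,0)$ then stays in $[0,4g]$. If $\Psi=0$, then $\Delta\Psi\geq0$. If $\Psi>0$, Lemma~\ref{lem:form}(b) gives
\begin{equation}
\Delta\Psi\geq\max(\Delta\hat s,-4g)\geq\eta^4\mathcal P-C\min(|Z|^2,g)-o(\eta^4).
\end{equation}
Since $\min(|Z|^2,g)\leq g^{1-p/2}|Z|^p$, summing gives $\eta^4\,\E\,\#\{t:\Psi_t>0\}\leq Cg^{1-p/2}+o(1)$. A step with $s\geq s_\alpha-g$ and $\Psi=0$ has $|Z|^2\geq cg$ by Eq.~\eqref{eq:dict}. The expected number of such steps is at most $C/g$, which is negligible. This proves item 3.
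\end{proof}

\end{document}
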